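\documentclass{article}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{dfnt}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}

\begin{document}
\title{A short proof of hierarchical null controllability for a semilinear weakly degenerate parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Stackelberg--Nash null controllability theorem of Djomegne, Kenne, Dorville and Zongo for a weakly degenerate parabolic equation on an interval. The nonlinearity has bounded first and second derivatives with respect to $y$ and $\sqrt a\,y_x$, where $a$ is the diffusion coefficient, and the followers' targets decay rapidly at the final time. When the followers' penalty parameters exceed a threshold independent of the data, we obtain a null control with a Nash quasi-equilibrium. Above a second threshold, proportional to the size of the data, it is a Nash equilibrium. The proof uses one scalar Carleman inequality, derived here, whose weight also gives an energy estimate for the followers' adjoint states. No observability inequality for a coupled system is needed. As a by-product, the observation sets need not coincide or meet the leader's control set.
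\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} 35K65; 91A65; 93B05; 93C20.

\section{Introduction}

Fix $T>0$ and write $\Omega=(0,1)$, $Q=(0,T)\times\Omega$. Let $\omega\subset\Omega$ be open and nonempty, let $\omega_1,\omega_2\subset\Omega$ be measurable, and put $\omega_T=(0,T)\times\omega$, $\omega_{i,T}=(0,T)\times\omega_i$. The system under study is
\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
y_t-(a(x)y_x)_x+F(x,y,y_x)&=&h\chi_\omega+v^1\chi_{\omega_1}+v^2\chi_{\omega_2}&\text{in }Q,\\
y(t,0)=y(t,1)&=&0&\text{on }(0,T),\\
y(0,\cdot)&=&y^0&\text{in }\Omega,
\end{array}\right.
\end{equation}
with $y^0\in L^2(\Omega)$, a leader $h\in L^2(\omega_T)$ and two followers $v^i\in L^2(\omega_{i,T})$. The coefficient is weakly degenerate: for some $\tau\in[0,1)$,
\begin{equation}\label{k}
a\in C([0,1])\cap C^1((0,1]),\qquad a(0)=0,\qquad a>0\ \text{ and }\ xa'\le\tau a\ \text{ on }(0,1].
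\end{equation}

\begin{assumption}\label{assum}
The function $F(x,r,\xi)$ is measurable in $x$ and of class $C^2$ in $(r,\xi)$, $F(x,0,0)=0$, and there are constants $M,L\ge0$ such that
\[
|F_r|+\frac{|F_\xi|}{\sqrt a}\le M,\qquad |F_{rr}|+\frac{|F_{r\xi}|}{\sqrt a}+\frac{|F_{\xi\xi}|}{a}\le L .
\]
\end{assumption}

\begin{remark}\label{remF}
In \cite{DKDZ}, $F$ is independent of $x$, has bounded first and second derivatives, and is written as $F_1r+F_2\xi$ with $F_1$ and $F_2/\beta(x)$ bounded, where $|\beta(x)|\le Cx$. Section 6.1 of that paper specifies $F_2=\int_0^1F_\xi(\theta r,\theta\xi)\,d\theta$ and uses the boundedness of $F_\xi/\beta$. We understand the hypothesis in this sense, and it then implies Assumption \ref{assum}. In fact it forces $F_\xi=0$, because $\beta(x)\to0$ as $x\to0$. We let $F$ depend on $x$ so as to include actual gradient terms, such as $G(y,\beta(x)y_x)$ and $\beta(x)G(y,y_x)$, where $G(0,0)=0$ and $G\in C^2$ has bounded first and second derivatives.
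\end{remark}

Hierarchical control of evolution equations goes back to Lions \cite{L}. Araruna, Fern\'andez-Cara and Santos \cite{AFS} combined it with exact controllability, and \cite{AFGS} relaxed their geometric conditions. Degenerate equations were treated in \cite{AAF}, and the present problem in \cite{DKDZ}. A recent quasilinear result is \cite{Loli}. These works use an observability inequality for a coupled adjoint system, and they require the followers' observation sets to meet $\omega$.

Given measurable sets $\omega_{i,d}\subset\Omega$, targets $y_{i,d}\in L^2((0,T)\times\omega_{i,d})$ and constants $\alpha_i,\mu_i>0$, follower $i$ has the cost
\[
J_i(h;v^1,v^2)=\frac{\alpha_i}2\int_0^T\!\!\int_{\omega_{i,d}}|y-y_{i,d}|^2\,dx\,dt+\frac{\mu_i}2\int_0^T\!\!\int_{\omega_i}|v^i|^2\,dx\,dt .
\]

\begin{dfnt}
For a given $h$, a pair $(\hat v^1,\hat v^2)$ is a \emph{Nash equilibrium} if $\hat v^1$ minimizes $J_1(h;\cdot,\hat v^2)$ over $L^2(\omega_{1,T})$ and $\hat v^2$ minimizes $J_2(h;\hat v^1,\cdot)$ over $L^2(\omega_{2,T})$. It is a \emph{Nash quasi-equilibrium} if $\hat v^1$ and $\hat v^2$ are critical points of these two functionals.
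\end{dfnt}

The leader seeks a control for which the state associated with an equilibrium vanishes at time $T$. Without followers, null controllability follows from the degenerate Carleman estimates of \cite{ACF,CMV}. First-order terms are studied in \cite{FT,WD}.

\subsection{Main results}

We write $\|\cdot\|$ and $\|\cdot\|_\Omega$ for the norms of $L^2(Q)$ and $L^2(\Omega)$. Controls and targets are extended by zero.

\begin{prop}\label{nash}
Under \eqref{k} and Assumption \ref{assum}, there is $C_*=C_*(a,T,M)$ such that a Nash quasi-equilibrium with state $y$ is a Nash equilibrium whenever
\[
\mu_i\ge C_*L\,\alpha_i\|(y-y_{i,d})\chi_{\omega_{i,d}}\|,\qquad i=1,2 .
\]
\end{prop}

\begin{theorem}\label{main}
Suppose that \eqref{k} and Assumption \ref{assum} hold. There are constants $\mu_0,C>0$ and a continuous function $\kappa:[0,T)\to(0,\infty)$, with $1/\kappa$ blowing up at $T$, which depend only on $a,T,\omega,M,\alpha_1,\alpha_2$ and have the following property. Let
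\[
\E:=\|y^0\|_\Omega+\|\kappa^{-1}y_{1,d}\|+\|\kappa^{-1}y_{2,d}\|<\infty .
\]
\begin{enumerate}[(i)]
\item If $\mu_1,\mu_2\ge\mu_0$, there are a control $\bar h\in L^2(\omega_T)$ with $\|\bar h\|\le C\E$ and an associated Nash quasi-equilibrium $(\hat v^1,\hat v^2)$ for which the solution of \eqref{eq} satisfies $y(T,\cdot)=0$.
\item If moreover $\mu_1,\mu_2\ge CL\E$, this pair is a Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{remark}\label{remT}
This is Theorem 1.1 of \cite{DKDZ}, without the hypotheses $\omega_{1,d}=\omega_{2,d}$, $\omega_{i,d}\cap\omega\ne\emptyset$ and $\omega_i\cap\omega=\emptyset$. There too, the formula for $\kappa$ shows that the function which blows up is $1/\kappa$. Two points of interpretation must be stated.
\begin{enumerate}[(a)]
\item In \cite{DKDZ} the $\mu_i$ are ``large enough'', with no threshold given. The Nash property comes from Proposition 1.1 there, in which they are taken large for given data, and we read the theorem accordingly. Remark \ref{example} shows that this step cannot be uniform in the targets. For $L>0$ we do not claim a data-independent threshold in (ii).
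\item If the splitting $F_1r+F_2\xi$ of Remark \ref{remF} is allowed to be arbitrary, functions such as $\sin r\sin\xi$ become admissible. For these $F_\xi/\beta$ is unbounded, so the argument of \cite{DKDZ} does not apply. The Appendix proves (i) for this larger class. We do not prove (ii) for it.
\end{enumerate}
\end{remark}

The idea is to choose a Carleman weight $e^\Phi$ that also satisfies
\begin{equation}\label{idea}
\Phi_t\ge2a\Phi_x^2-\text{const}.
\end{equation}
An energy estimate then shows that the followers' adjoint states obey the same weighted bound as $y$. Hence the followers' controls, like the nonlinearity, can be treated as a source term in the equation $y_t-(ay_x)_x=f+h\chi_\omega$, and one application of Schauder's theorem concludes. This replaces the coupled Carleman estimate of \cite{DKDZ}, together with its two imported scalar estimates, the gluing and the elimination of a local term. The change of weights, the penalization and the multivalued fixed point also disappear. We quote no Carleman estimate and no controllability result.

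Several ingredients are borrowed. The duality construction is that of Fursikov and Imanuvilov \cite{FI}, and the Carleman computation follows the pattern of \cite{ACF,CMV}. Energy estimates under a condition like \eqref{idea} are due to Gaffney \cite{G} and Aronson \cite{A}. Weights that control the initial value directly appear in \cite{BEG}, and \cite{HLP} uses them to treat a Lipschitz nonlinearity as a source. Closest to our scalar estimate is the work of Yu and Zhang \cite{YZ} on stochastic degenerate equations, whose weight contains a correction linear in time, as ours does. What we add is the term $K\int_0^t\lambda^2$ in \eqref{weights}, which gives \eqref{idea}, and a spatial profile that leaves room for it at $x=0$.

Section \ref{well} collects the preliminaries. Sections \ref{char} and \ref{min} concern the followers. The two weighted estimates are in Section \ref{carl}, and Theorem \ref{main} is proved in Section \ref{null}.

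\section{Well-posedness results}\label{well}

Put $Du=\sqrt a\,u_x$, $D^*u=-(\sqrt a\,u)_x$ and $A=D^*D$. Let $V$ be the space of absolutely continuous functions on $[0,1]$ with $u(0)=u(1)=0$ and $Du\in L^2(\Omega)$, normed by $\|Du\|_\Omega$. By \eqref{k}, $a/x^\tau$ is nonincreasing, so
\begin{equation}\label{a}
a(x)\ge a(1)x^\tau,\qquad \int_0^x\frac1a\le\frac{x}{(1-\tau)a(x)} .
\end{equation}
Since $1/a$ is integrable, the Cauchy--Schwarz inequality and Ascoli's theorem show that $V$ embeds compactly in $C([0,1])$. Thus $A$ is positive and self-adjoint with compact resolvent, and its domain is $H^2_a=\{u\in V:au_x\in H^1(\Omega)\}$. By \eqref{a}, each $u\in H^2_a$ satisfies
\begin{equation}\label{zero}
|au_x|\le C_u,\qquad |u|\le C_u\,x/a .
\end{equation}

Solutions are taken in $L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];L^2(\Omega))$. We also set
\[
\mathcal R=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2_a),\qquad \F(y)=F(\cdot,y,y_x).
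\]
The mean value formula gives
\begin{equation}\label{mv}
\F(y+z)-\F(y)=\bar cz+\bar bDz,\qquad |\bar b|,|\bar c|\le M,
\end{equation}
where $\bar c$ and $\bar b$ are averages of $F_r$ and $F_\xi/\sqrt a$.

\begin{prop}\label{exis}
\begin{enumerate}[(a)]
\item Let $b,c\in L^\infty(Q)$ be bounded by $M$, and let $g\in L^2(0,T;V')$. The equation $u_t+Au+cu+bDu=g$ with $u(0)=u^0\in L^2(\Omega)$ has a unique solution, and $\|Du\|\le C(a,T,M)(\|u^0\|_\Omega+\|g\|_{L^2(0,T;V')})$. The same holds for
\begin{equation}\label{back}
-p_t+Ap+cp+D^*(bp)=g,\qquad p(T)=0 .
\end{equation}
\item If $u_t+Au=g\in L^2(Q)$ and $u(0)=0$, then $u\in\mathcal R$ and $\sup_t\|Du(t)\|_\Omega\le\|g\|$. The map $g\mapsto u$ is compact from $L^2(Q)$ to $L^2(0,T;V)$.
\item System \eqref{eq} has a unique solution.
\end{enumerate}
\end{prop}

\begin{proof}
The bilinear form in (a) is bounded on $V\times V$, and on the diagonal it is at least $\frac12\|Du\|_\Omega^2-C\|u\|_\Omega^2$. So (a) is Lions' theorem \cite[Chapter 3]{LM}. For (b), expand in eigenfunctions of $A$, multiply by $Au$, and use the Aubin--Lions lemma. For (c), send $y$ to the solution of \eqref{eq} with the nonlinear term frozen at $\F(y)$. By \eqref{mv} and the energy estimate, this map is a contraction for the norm $\|e^{-kt}Dy\|$ when $k$ is large.
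\end{proof}

From now on,
\[
\eps=(1-\tau)/4 .
\]
We need the following variant of the Hardy inequality of \cite{ACF}.

\begin{prop}\label{hardy}
For $u\in H^2_a$, $\displaystyle\ 4\eps^2\int_\Omega x^{-2-\eps}au^2\le\int_\Omega x^{-\eps}au_x^2<\infty$.
\end{prop}

\begin{proof}
By \eqref{a} and \eqref{zero}, both integrals are finite and $x^{-1-\eps}au^2\to0$ as $x\to0$. Multiply $(x^{-1-\eps}a)'\le-4\eps x^{-2-\eps}a$ by $u^2$ and integrate by parts. This gives $4\eps\int x^{-2-\eps}au^2\le2\int x^{-1-\eps}a|uu_x|$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\section{Characterization of Nash quasi-equilibria}\label{char}

For $y\in L^2(0,T;V)$, put $c_y=F_r(\cdot,y,y_x)$ and $b_y=F_\xi(\cdot,y,y_x)/\sqrt a$. Define the adjoint states $p^i=p^i[y]$ by
\begin{equation}\label{pop}
-p^i_t+Ap^i+c_yp^i+D^*(b_yp^i)=\alpha_i(y-y_{i,d})\chi_{\omega_{i,d}},\qquad p^i(T)=0 .
\end{equation}

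\begin{prop}\label{quasi}
Let $y$ be the state for $(h,v^1,v^2)$, and let $y+z$ be the state when $v^i$ alone is replaced by $v^i+w$, with $w\in L^2(\omega_{i,T})$. Set $R=\F(y+z)-\F(y)-c_yz-b_yDz$. The increment of $J_i$ is
\begin{equation}\label{incr}
\int_Q(p^i+\mu_iv^i)w+\frac{\mu_i}2\|w\|^2+\frac{\alpha_i}2\|z\chi_{\omega_{i,d}}\|^2-\int_Qp^iR .
\end{equation}
Moreover $\|Dz\|\le C\|w\|$ and, for some $C_*=C_*(a,T,M)$,
\begin{equation}\label{rem}
\Big|\int_Qp^iR\Big|\le\tfrac12C_*L\,\alpha_i\|(y-y_{i,d})\chi_{\omega_{i,d}}\|\,\|w\|^2 .
\end{equation}
Consequently, $(v^1,v^2)$ is a Nash quasi-equilibrium if and only if $v^i=-p^i/\mu_i$ in $\omega_{i,T}$ for $i=1,2$.
\end{prop}

\begin{proof}
We have $z_t+Az+c_yz+b_yDz=w-R$ and $z(0)=0$. Testing \eqref{pop} with $z$ gives
\[
\alpha_i\int_Q(y-y_{i,d})\chi_{\omega_{i,d}}z=\int_Qp^i(w-R),
\]
and \eqref{incr} follows by expanding the squares in $J_i$.

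By \eqref{mv}, $z_t+Az+\bar cz+\bar bDz=w$. Proposition \ref{exis}(a) gives $\|Dz\|\le C\|w\|$, and then part (b) gives $\sup_t\|Dz(t)\|_\Omega\le C\|w\|$. Taylor's formula yields $|R|\le L(z^2+|Dz|^2)$. Hence
\[
\Big|\int_Qp^iR\Big|\le CL\|w\|^2\int_0^T\|p^i(t)\|_{L^\infty(\Omega)}\,dt\le CL\|w\|^2\|Dp^i\| ,
\]
and Proposition \ref{exis}(a) applied to \eqref{pop} proves \eqref{rem}. The last three terms of \eqref{incr} are thus $O(\|w\|^2)$, so the first is the derivative of $J_i$.
\end{proof}

\section{On the minimality of $J_i$, $i=1,2$}\label{min}

\begin{proof}[Proof of Proposition \ref{nash}]
At a quasi-equilibrium the first term of \eqref{incr} vanishes. By \eqref{rem} and the hypothesis on $\mu_i$, the second term dominates the last. So the increment is nonnegative for every $w$.
\end{proof}

\begin{remark}\label{example}
The condition on $\mu_i$ must involve the targets. Take $F=1-\cos r$, open sets $\emptyset\ne\omega_1=\omega_2\subset\omega_{1,d}=\omega_{2,d}$, $\alpha_1=\alpha_2=1$, $\mu_1=\mu_2=\mu$, $y^0=0$, $h=0$ and $y_{2,d}=-y_{1,d}=N\chi_{(0,T/2)}$. Then $p^1[0]=-p^2[0]=N\pi$, where $-\pi_t+A\pi=\chi_{(0,T/2)\times\omega_{1,d}}$ and $\pi(T)=0$. The opposite controls $v^i=-p^i[0]/\mu$ form a quasi-equilibrium with state $y=0$.

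By its equation, $\pi$ does not vanish identically on $(0,T/2)\times\omega_1$. Choose a test function $z$ on this set with $\int_Q\pi(1-\cos z)\ne0$, and let $w=z_t+Az+\F(z)$. The two increments \eqref{incr} equal $\frac\mu2\|w\|^2+\frac12\|z\|^2\mp N\int_Q\pi(1-\cos z)$. Whatever $\mu$ is, one of them is negative for large $N$.
\end{remark}

\section{Carleman estimates}\label{carl}

In this section $C$ depends only on $a,T,\omega$, and never on the parameter $s$.

Fix $[x_1,x_2]\subset\omega$ with $x_1<x_2$, and $n$ with $2n\ge1+\max_{[x_2,1]}|a'/a|$. Choose $q\in C^\infty((0,1])$ with
\[
q=x^{1-\eps}\ \text{ on }(0,x_1],\qquad q=-x^{-n}\ \text{ on }[x_2,1],
\]
and put $m=2q'-qa'/a$. On $(0,x_1]$ we have $m\ge(2-2\eps-\tau)x^{-\eps}\ge x^{-\eps}$. On $[x_2,1]$ we have $m\ge x^{-n-1}\ge x^{-\eps}$. Hence there is a nonnegative $\zeta\in C_c^\infty(\omega)$ such that, on $(0,1]$,
\begin{equation}\label{q}
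m+\zeta\ge x^{-\eps},\qquad \frac{mq^2}a\ge\frac{x^{2-3\eps}}a-C\chi_\omega,\qquad |q''+\zeta'|\le\eps x^{-1-\eps}+C .
\end{equation}
By \eqref{k} and \eqref{a}, $q/a$ is increasing near $0$ and tends to $0$ there. It is therefore absolutely continuous on $[0,1]$. Let
\[
\psi(x)=\int_0^x\frac qa,\qquad K=1+\|\psi\|_\infty+2\|q^2/a\|_\infty .
\]
For $s\ge\max\{1,1/(\eps T)\}$ define
\begin{equation}\label{weights}
\lambda(t)=s\Big(1-\frac tT\Big)^{-1/\eps},\qquad \Phi(t,x)=K\int_0^t\lambda(\sigma)^2\,d\sigma-2Ks^2t-\lambda(t)\psi(x).
\end{equation}
Then $\lambda\ge s$, $\lambda'=(\eps T)^{-1}s^{-\eps}\lambda^{1+\eps}\le\lambda^2$ and $0\le\lambda''\le2\lambda\lambda'$. Also
\[
\Phi_t=K(\lambda^2-2s^2)-\lambda'\psi,\qquad a\Phi_x=-\lambda q,\qquad |D\Phi|^2=\lambda^2q^2/a .
\]
Writing $U=\Phi_t+|D\Phi|^2$, we read off
\begin{gather}
\Phi_t\ge2|D\Phi|^2-2Ks^2,\label{HJ}\\
U(0,\cdot)\le-1,\qquad |\Phi_t|+|D\Phi|^2\le C\lambda^2,\qquad |U_t|+\lambda\lambda'\le Cs^{-\eps}\lambda^{2+\eps}.\label{size}
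\end{gather}
Since $2/\eps-1>1/\eps$, we have $\Phi/\lambda\to+\infty$ uniformly as $t\to T$. In particular, for every $k$, the function $\lambda^ke^{-\Phi}$ is bounded and tends uniformly to $0$ at $T$.

\subsection{A Carleman inequality for a single equation}

\begin{theorem}\label{carleman}
There are $s_0$ and $C$ such that, for $s\ge s_0$ and $\rho\in\mathcal R$,
\begin{equation}\label{C}
\|e^{-\Phi(0)}\rho(0)\|_\Omega^2+s^\eps\|\lambda e^{-\Phi}\rho\|^2\le C\big(\|e^{-\Phi}(\rho_t-A\rho)\|^2+\|\lambda^{3/2}e^{-\Phi}\rho\chi_\omega\|^2\big).
\end{equation}
\end{theorem}

\begin{proof}
By density we may take $\rho\in C^1([0,T];H^2_a)$. Let $\mathcal N$ be the bracket on the right of \eqref{C}, and let $u=e^{-\Phi}\rho$. Then $au_x=e^{-\Phi}(a\rho_x+\lambda q\rho)$. Since $q'\in L^2(\Omega)$ and $q/a$ is bounded, $u\in C^1([0,T);H^2_a)$. Put
\[
Su=(au_x)_x+Uu,\qquad Bu=u_t-2\lambda qu_x-\lambda(q'+\zeta)u .
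\]
Then $Su+Bu=e^{-\Phi}(\rho_t-A\rho)-\lambda\zeta u$, and so
\begin{equation}\label{upper}
4\int_QSu\,Bu\le\|Su+Bu\|^2\le C\mathcal N .
\end{equation}

\noindent\textbf{Step 1.} Integration by parts gives
\begin{align*}
\int_QSu\,u_t&=\frac12\int_\Omega(au_x^2-Uu^2)\big|_{t=0}-\frac12\int_QU_tu^2,\\
\int_Q(au_x)_x(Bu-u_t)&=\int_Q\lambda\big[(m+\zeta)au_x^2+(q''+\zeta')auu_x\big]+\int_0^T\lambda\,au_x^2\big|_{x=1}\,dt,\\
\int_QUu\,(Bu-u_t)&=\int_Q\lambda(qU_x-\zeta U)u^2=\int_Q\Big[(\lambda^3m-\lambda\lambda')\frac{q^2}a-\lambda\zeta U\Big]u^2 .
\end{align*}
The decay of $e^{-\Phi}$ removes the terms at $t=T$. The terms at $x=0$ are multiples of $(q/a)(au_x)^2$, $q'u\,au_x$ and $qUu^2$. By \eqref{a} and \eqref{zero} they are $O(x^{1-\eps-\tau})$, so they vanish. The integrals converge by the same bounds and the absolute continuity of $q/a$.

\noindent\textbf{Step 2.} Set
\[
I_0=\int_Q\lambda x^{-2-\eps}au^2,\quad I_1=\int_Q\lambda x^{-\eps}au_x^2,\quad I_2=\int_Q\lambda^3\frac{x^{2-3\eps}}au^2,\quad I_3=\int_Q\lambda^{2+\eps}u^2 .
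\]
Proposition \ref{hardy} gives $4\eps^2I_0\le I_1$. With \eqref{q}, this yields
\[
\int_Q\lambda|q''+\zeta'|\,a|uu_x|\le\eps\sqrt{I_0I_1}+\frac14I_1+C\int_Q\lambda u^2\le\frac34I_1+Cs^{-\eps}I_3 .
\]
Add the three identities of Step 1 and use \eqref{q}, \eqref{size} and \eqref{upper}. We obtain
\begin{equation}\label{almost}
\frac12\|u(0)\|_\Omega^2+\frac14I_1+I_2\le Cs^{-\eps}I_3+C\mathcal N .
\end{equation}

\noindent\textbf{Step 3.} Since $a$ is bounded,
\[
\lambda^{2+\eps}\le C\lambda^{2+\eps}x^{-\eps^2}a^{-\eps}=C\big(\lambda x^{-2-\eps}a\big)^{\frac{1-\eps}2}\Big(\lambda^3\frac{x^{2-3\eps}}a\Big)^{\frac{1+\eps}2}.
\]
Young's inequality gives $I_3\le C(I_0+I_2)\le C(I_1+I_2)$. For large $s$, \eqref{almost} therefore implies $\|u(0)\|_\Omega^2+I_3\le C\mathcal N$. As $I_3\ge s^\eps\|\lambda u\|^2$, this proves \eqref{C}.
\end{proof}

\subsection{An energy inequality with the same weight}

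\begin{prop}\label{energy}
There is $C_1=C_1(s,a,T,\omega,M)$ such that, if $|b|,|c|\le M$ and $e^\Phi g\in L^2(Q)$, the solution of \eqref{back} satisfies $\|e^\Phi p\|\le C_1\|e^\Phi g\|$.
\end{prop}

\begin{proof}
Assume first that $g$ vanishes near $t=T$, so that $p$ does too. Let $u=e^\Phi p$ and test \eqref{back} with $e^\Phi u$:
\[
-\frac12\frac d{dt}\|u\|_\Omega^2+\int_\Omega(\Phi_t+c)u^2+\int_\Omega(Du-uD\Phi+bu)(Du+uD\Phi)=\int_\Omega e^\Phi gu .
\]
The last integrand on the left is at least $\frac12|Du|^2-\frac32|D\Phi|^2u^2-b^2u^2$. Hence, by \eqref{HJ},
\[
-\frac12\frac d{dt}\|u\|_\Omega^2+\frac12\|Du\|_\Omega^2\le(2Ks^2+M)\|u\|_\Omega^2+\|bu\|_\Omega^2+\|e^\Phi g\|_\Omega\|u\|_\Omega .
\]
Gronwall's lemma, applied backward from $T$, gives the estimate. For general $g$, apply it to $g\chi_{\{t<T-\delta\}}$ and let $\delta\to0$, using Proposition \ref{exis}(a) and Fatou's lemma.
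\end{proof}

\section{Null controllability of the semilinear system}\label{null}

Let $Y$ be the Hilbert space with norm $\|f\|_Y=\|\lambda^{-1}e^\Phi f\|$. It embeds continuously in $L^2(Q)$.

\begin{prop}\label{linear}
There is $C_0=C_0(a,T,\omega)$ with the following property. For each $s\ge s_0$ there is a linear map $(y^0,f)\mapsto h$ from $L^2(\Omega)\times Y$ to $L^2(\omega_T)$ such that the solution of
\begin{equation}\label{lin}
y_t+Ay=f+h\chi_\omega,\qquad y(0)=y^0
\end{equation}
satisfies $y(T)=0$ and
\begin{equation}\label{cost}
\|e^\Phi y\|+\|\lambda^{-1}e^\Phi Dy\|+\|\lambda^{-3/2}e^\Phi h\|\le C_0\big(\|e^{\Phi(0)}y^0\|_\Omega+s^{-\eps/2}\|f\|_Y\big).
\end{equation}
\end{prop}

\begin{proof}
Let $\mathcal M$ be the bracket on the right of \eqref{cost}.

\noindent\textbf{Step 1.} For $\rho\in\mathcal R$ put
\[
\mathcal T\rho=\big(e^{-\Phi}(-\rho_t+A\rho),\ \lambda^{3/2}e^{-\Phi}\rho\big)\in L^2(Q)\times L^2(\omega_T).
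\]
By \eqref{C}, $\mathcal T\rho\mapsto\int_\Omega y^0\rho(0)+\int_Qf\rho$ is a well-defined linear form of norm at most $C\mathcal M$ on the range of $\mathcal T$. Its Riesz representative $(u_1,u_2)$ in the closure of that range is linear in $(y^0,f)$. Set $\bar y=e^{-\Phi}u_1$ and $h=-\lambda^{3/2}e^{-\Phi}u_2$. Then
\[
\int_Q\bar y(-\rho_t+A\rho)=\int_\Omega y^0\rho(0)+\int_Q(f+h\chi_\omega)\rho\qquad\text{for all }\rho\in\mathcal R .
\]
If $y$ solves \eqref{lin} with this $h$, it follows that
\[
\int_Q(\bar y-y)(-\rho_t+A\rho)=\int_\Omega y(T)\rho(T).
\]
By Proposition \ref{exis}(b) with time reversed, $-\rho_t+A\rho$ ranges over all of $L^2(Q)$ as $\rho$ ranges over the elements of $\mathcal R$ with $\rho(T)=0$. So $y=\bar y$, and then $y(T)=0$. The first and third terms of \eqref{cost} are $\|u_1\|$ and $\|u_2\|$, which are at most $C\mathcal M$.

\noindent\textbf{Step 2.} Test \eqref{lin} with $\lambda^{-2}e^{2\Phi}y$. Using $\lambda'\ge0$ and $|\Phi_t|+|D\Phi|^2\le C\lambda^2$, we get for $t<T$
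\[
\frac d{dt}\|\lambda^{-1}e^\Phi y\|_\Omega^2+\|\lambda^{-1}e^\Phi Dy\|_\Omega^2\le C\|e^\Phi y\|_\Omega^2+\|\lambda^{-2}e^\Phi(f+h\chi_\omega)\|_\Omega^2 .
\]
Integrate over $(0,t)$ and let $t\to T$. Since $\lambda\ge s\ge1$, Step 1 gives $\|\lambda^{-1}e^\Phi Dy\|\le C\mathcal M$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Fix $s\ge s_0$ with $(M+1)C_0s^{-\eps/2}\le\frac12$. From here on, constants may depend on $s,M,\alpha_1,\alpha_2$. Set
\[
\kappa(t)=\exp\Big(-\max_{x\in[0,1]}\Phi(t,x)\Big),\qquad \mu_0=C_1(\alpha_1+\alpha_2),
\]
and let $\mu_1,\mu_2\ge\mu_0$. For $f\in Y$, take $h$ and $y$ from Proposition \ref{linear} and define
\[
\Lambda f=-\F(y)-\frac1{\mu_1}p^1[y]\chi_{\omega_1}-\frac1{\mu_2}p^2[y]\chi_{\omega_2}.
\]

\noindent\textbf{Step 1. An invariant ball.} We have $|\F(y)|\le M(|y|+|Dy|)$, $\lambda\ge1$ and $e^\Phi\le\kappa^{-1}$. Proposition \ref{energy} and \eqref{cost} therefore give
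\begin{align*}
\|\Lambda f\|_Y&\le M\big(\|e^\Phi y\|+\|\lambda^{-1}e^\Phi Dy\|\big)+\sum_{i=1}^2\frac{C_1\alpha_i}{\mu_i}\big(\|e^\Phi y\|+\|\kappa^{-1}y_{i,d}\|\big)\\
&\le(M+1)C_0\big(\|e^{\Phi(0)}y^0\|_\Omega+s^{-\eps/2}\|f\|_Y\big)+\E\ \le\ \tfrac12\|f\|_Y+C_2\E ,
\end{align*}
with $C_2$ independent of the data and of the $\mu_i$. So $\Lambda$ maps $\mathcal B=\{f:\|f\|_Y\le2C_2\E\}$ into itself. This set is closed, bounded and convex in $L^2(Q)$.

\noindent\textbf{Step 2. Continuity and compactness.} Any sequence in $\mathcal B$ has a subsequence $f_k$ converging weakly in $Y$ to some $f\in\mathcal B$. The corresponding controls converge weakly in $L^2(\omega_T)$. By Proposition \ref{exis}(b), the states $y_k$ converge to $y$ in $L^2(0,T;V)$, so $\F(y_k)\to\F(y)$ in $L^2(Q)$. Along a further subsequence, $b_{y_k}\to b_y$ and $c_{y_k}\to c_y$ almost everywhere.

The difference $p^i[y_k]-p^i[y]$ solves \eqref{back} with coefficients $b_{y_k},c_{y_k}$ and source
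\[
\alpha_i(y_k-y)\chi_{\omega_{i,d}}+(c_y-c_{y_k})p^i[y]+D^*\big((b_y-b_{y_k})p^i[y]\big).
\]
This source tends to $0$ in $L^2(0,T;V')$ by dominated convergence. Proposition \ref{exis}(a) then gives $\Lambda f_k\to\Lambda f$ in $L^2(Q)$. Hence, for the topology of $L^2(Q)$, the map $\Lambda$ is continuous on $\mathcal B$ and has relatively compact range.

\noindent\textbf{Step 3. Conclusion.} By Schauder's theorem, $\Lambda f=f$ for some $f\in\mathcal B$. Let $\bar h$ and $y$ be the corresponding control and state. Then \eqref{lin} is exactly \eqref{eq} with $\hat v^i=-p^i[y]/\mu_i$ on $\omega_{i,T}$, and $y(T)=0$. By Proposition \ref{quasi}, $(\hat v^1,\hat v^2)$ is a Nash quasi-equilibrium. Since $\lambda^{3/2}e^{-\Phi}$ and $\kappa$ are bounded, \eqref{cost} gives
\[
\|\bar h\|+\|y\|+\|y_{1,d}\|+\|y_{2,d}\|\le C\E .
\]
This proves (i). After enlarging $C$, part (ii) follows from Proposition \ref{nash}.\qed

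\section{Conclusion}

Under \eqref{k} and Assumption \ref{assum}, with rapidly decaying targets and large penalties, hierarchical null controllability reduces to the control of one linear equation with a source term. The reduction rests on \eqref{HJ}, which bounds the followers' adjoint states without observing them. This is why the position of the sets $\omega_{i,d}$ plays no role. We leave open whether, for nonlinear $F$, another choice of the leader gives a Nash equilibrium above a threshold independent of the data.

\section{Appendix}

This appendix concerns Remark \ref{remT}(b) and is not used above. For any splitting $F=F_1r+F_2\xi$ with $|F_1|\le C$ and $|F_2|\le C|\beta(x)|$, the assumptions of \cite{DKDZ} imply those of the next statement.

\begin{prop}
Part (i) of Theorem \ref{main} remains true if Assumption \ref{assum} is replaced by the following: $F$ is measurable in $x$ and $C^1$ in $(r,\xi)$, $|F_r|+|F_\xi|\le M$, and $|F|\le M(|r|+\sqrt a\,|\xi|)$.
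\end{prop}

\begin{proof}
The first-order coefficients now satisfy only $|b|\le M/\sqrt a$. For $u\in V$ and $0<\delta<1$,
\[
\int_\Omega\frac{u^2}a\le\Big(\int_0^\delta\frac1a\Big)^2\|Du\|_\Omega^2+\Big(\max_{[\delta,1]}\frac1a\Big)\|u\|_\Omega^2 .
\]
Thus $\|bu\|_\Omega^2\le\eta\|Du\|_\Omega^2+C_\eta\|u\|_\Omega^2$ for every $\eta>0$. This is all that the proofs of Propositions \ref{exis} and \ref{energy} require of $b$.

In the fixed point argument, Step 1 uses the growth bound on $F$. Step 2 still holds, because that bound makes $\F$ continuous from $L^2(0,T;V)$ to $L^2(Q)$, and because $p^i/\sqrt a\in L^2(Q)$.

Finally, \eqref{incr} and $\|Dz\|\le C\|w\|$ are unchanged. We have $R=(\bar c-c_y)z+(\bar b-b_y)Dz$, where $\bar c\to c_y$ and $\bar b\to b_y$ in measure as $w\to0$. By dominated convergence,
\[
\Big|\int_Qp^iR\Big|\le C\big(\|(\bar c-c_y)p^i\|+\|(\bar b-b_y)p^i\|\big)\|w\|=o(\|w\|).
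\]
So quasi-equilibria are characterized as in Proposition \ref{quasi}, and Step 3 gives (i).
\end{proof}

\end{document}
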